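\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Corl}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{Span}

\title{Sharp approximation rates for latent assimilation\\ with implicit encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent assimilation is motivated by the fast decay of non-linear widths. These widths allow an arbitrary encoder, whereas in assimilation the latent state is obtained by a Kalman update or by fitting the decoder to the data. We determine the $L^2$ accuracy of such encoders on Sobolev and Besov balls of smoothness $s>d/2$ in $L^p(\mathbb S^d)$, $1\le p<2$. There is a smooth decoder with $n$ latent variables for which \emph{every} stationary point of the least-squares loss has the optimal non-linear error $n^{-s/d}$. If the fit must also be well posed and Lipschitz stable, the optimal error is exactly of order $n^{-s/d+(2-p)/4}$, strictly between the linear and the non-linear rates. The lower bounds hold for every architecture, background term and linear observation operator. For fields with fronts on the 2D sphere, well-posed stable fits converge no faster than linear models.
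\end{abstract}

\section{Introduction}
Data assimilation (DA) estimates the state of a physical system by combining observations with a model. When the state is a global meteorological field, the dimension of the problem is a major cost. Latent assimilation (LA) reduces it by writing the field as $u\approx\mD(z)$, where $\mD$ is a decoder and $z\in\mR^n$ is a latent state, and by estimating $z$ instead.

Mathematically, the analysis step minimizes an objective function
\begin{equation}\label{eq:cost}
J_u(z)=\tfrac12\|\mH u-\mH\mD(z)\|^2+R(z),
\end{equation}
either directly or through Kalman updates. Here $\mH$ is the observation operator and $R$ is the background term. In the LAINR framework of Li, Dong and Zhang \cite{LAINR}, even the encoder is defined in this way: $\mE(u)$ is the least-squares fit of $\mD$ to the field $u$. Such a model is called an \emph{auto-decoder} \cite{DeepSDF}. Its encoder accepts arbitrary sampling sets, and \cite{LAINR} uses the Jacobian of this encoder to carry uncertainties into the latent space.

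The usual argument for non-linear decoders, given in \cite{LAINR} among many others, is that the manifold width \cite{DHM}
\begin{equation}\label{eq:width}
\inf_{\substack{\mE:K\to\mR^n,\ \mD:\mR^n\to L^2\\ \text{continuous}}}\ \sup_{u\in K}\|u-\mD(\mE(u))\|
\end{equation}
of a set $K$ of states can be far smaller than its Kolmogorov width. However, the encoder in \eqref{eq:width} is chosen freely, while that of \eqref{eq:cost} is dictated by the decoder. Two questions therefore remain. Can the accuracy \eqref{eq:width} be reached by local minimization of a least-squares loss? Can it be reached by a fit that is well posed and stable, as uncertainty propagation requires?

In this work we answer both questions for the classical smoothness classes on the sphere. The first answer is yes. The second is no, and we find the exact rate that takes the place of \eqref{eq:width}. Table \ref{tab:rates} summarizes the results.

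\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Optimal $L^2$ errors with $n$ latent variables (Theorems \ref{thm:main} and \ref{thm:fronts}). The last row follows from known results. The two middle rows are the main contribution.}
\label{tab:rates}
\begin{tabular}{l|c|c}
\hline
encoder & $B^s_{p,q}(\mathbb S^d)$, $p<2$, $s>d/2$ & $BV\cap L^\infty(\mathbb S^2)$\\
\hline
affine (one Kalman step), stable & $n^{-s/d+1/p-1/2}$ & $n^{-1/4}$\\
least squares, well posed and stable & $n^{-s/d+(2-p)/4}$ & $n^{-1/4}$\\
least squares, worst stationary point & $n^{-s/d}$ & $O(n^{-1/2}\log^{3/2}n)$\\
free (AutoEncoder), stable & $n^{-s/d}$ & $O(n^{-1/2}\log^{3/2}n)$\\
\hline
\end{tabular}
\end{table}

\section{Related works and contributions}
\paragraph{Non-linear widths}
Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} showed that in a Hilbert space a Lipschitz encoder-decoder pair can match the entropy numbers of $K$. Lipschitz widths \cite{PW} and decoder widths \cite{Ye}, the latter introduced for auto-decoders, measure the distance from $K$ to the range of $\mD$. They do not ask whether the nearest point can be found or depends stably on $u$. Sensing numbers \cite{CFMS} allow a linear encoder and impose no stability. See \cite{HPU} for a recent survey.

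\paragraph{Latent assimilation}
Kalman filters have been combined with AutoEncoders \cite{Peyron} and with auto-decoders \cite{LAINR}, and auto-decoders also underlie mesh-free forecast models such as \cite{DINo}. Error bounds for fitting a non-linear model to observations, as in \cite{CDMS,SMORE}, assume an inverse stability inequality and a global or nearly global minimizer.

\paragraph{Least-squares landscapes}
Best approximation by neural networks is in general discontinuous \cite{KKV}. Christof \cite{Christof} showed that expressive conic models must suffer from instability and bad stationary points for some data. These results let the data range over the whole space and give no rates on a model class. Favorable landscapes are known for random generative networks when the signal lies in their range \cite{HV}.

\paragraph{Compressed sensing}
We borrow several tools from this field. The fact that a projection of small rank nearly annihilates most coordinate vectors was used in \cite{CDD} to rule out $\ell^2$ instance optimality, and the first row of Table \ref{tab:rates} is a simple variant of that argument. Incoherent matrices \cite{DeVore07}, their use for estimating single coordinates \cite{NNW}, and null space inequalities \cite{FR} are standard. In our constructions the matrices are weights of the decoder, and the loss remains the ordinary $L^2$ distance.

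\medskip
Our contributions are as follows.
\begin{itemize}
\item \textbf{Optimal Accuracy at All Stationary Points:} We construct a smooth auto-decoder whose gradient flow reaches the order of \eqref{eq:width} from every initial guess, for every field in the class.
\item \textbf{The Exact Rate of Well-posed Assimilation:} We prove a lower bound of order $n^{-s/d+(2-p)/4}$ for all well-posed stable variational schemes, and attain it with an auto-decoder whose loss has exactly one stationary point.
\item \textbf{Filters, Fronts and Sampling Sets:} We extend the lower bounds to latent Kalman cycles and to fields with fronts. For $s>d/p$ we extend the upper bounds to scattered sampling sets of optimal size.
\end{itemize}

Section \ref{sec:setting} fixes the setting, and Section \ref{sec:rates} proves the main theorem. Section \ref{sec:applications} contains the three extensions, and Section \ref{sec:conclusion} discusses limitations and open problems.

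\section{Implicit encoders}\label{sec:setting}
\subsection{Model classes}
Let $d\ge2$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\mathbb S^d)$, $|\cdot|_p$ for the $\ell^p$ norm, and $|\cdot|=|\cdot|_2$. Fix $1\le p<2$ and $s>d/2$, and put
\[
\sigma=\frac sd,\qquad\theta=\frac1p-\frac12,\qquad\gamma=\frac{p\theta}2=\frac{2-p}4 .
\]
Note that $0<\gamma<\theta<\sigma$. Let $K\subseteq L^2$ be a compact convex set that is bounded in $B^s_{p,\infty}$ and contains a ball of $B^s_{p,1}$ centered at $0$. This covers the unit balls of all $B^s_{p,q}$ with $1\le q\le\infty$, and the closure of the unit ball of $W^s_p$. Constants in $\lesssim$ and $\asymp$ may depend on $d,s,p$ and $K$. We use two standard facts.

\paragraph{Needlets}
By \cite{NPW1,NPW2}, $L^2$ has a Parseval frame $\{\psi_{j,i}:j\ge0,\ i\le N_j\}$ with $N_j\asymp2^{jd}$, where $\psi_{j,i}$ is a spherical polynomial of degree at most $2^j$, $\|\psi_{j,i}\|_{L^1}\lesssim2^{-jd/2}$ and $\sum_i|\psi_{j,i}|\lesssim2^{jd/2}$. Adding zero functions, we may assume $N_j\ge2^{jd}$. The coefficients $W_ju=(\ip u{\psi_{j,i}})_i$ of $u\in K$ satisfy
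\begin{equation}\label{eq:coef}
|W_ju|_p\lesssim2^{jd(\theta-\sigma)},\qquad\text{and hence}\qquad|W_ju|_1\lesssim2^{jd(1/2-\sigma)}.
\end{equation}

\paragraph{Bumps}
For each $N$, take $L^2$-normalized smooth bumps $\phi_1,\dots,\phi_N$ on disjoint caps of radius $\asymp N^{-1/d}$, and identify $x\in\mR^N$ isometrically with $\sum_ix_i\phi_i$. For each integer $l\ge0$, the $W^l_p$ norm of this function is $O(N^{l/d-\theta}|x|_p)$. By interpolation there is $c_0>0$ such that
\begin{equation}\label{eq:bumps}
|x|_p\le c_0N^{\theta-\sigma}\quad\Longrightarrow\quad x\in K .
\end{equation}
We also recall that $|x|_p\le N^\theta|x|$.

\subsection{Assimilation schemes}
The \emph{analysis map} of a pair $\mE:K\to\mR^n$, $\mD:\mR^n\to L^2$ is $P=\mD\circ\mE$. For any map $P:K\to L^2$ we set $\err(P)=\sup_{u\in K}\|u-P(u)\|$. Given $\Lambda\ge1$, we call $P$ \emph{$\Lambda$-stable} if $\|P(u)-P(u')\|\le\Lambda\|u-u'\|$ on $K$.

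\begin{Def}[variational schemes]\label{def:var}
A variational scheme is an objective \eqref{eq:cost} that has a minimizer $\mE(u)$ for each $u\in K$. Here $\mH$ is any linear map into a Hilbert space, defined on the span of $K\cup\mD(\mR^n)$, and $\mH\mD$ and $R$ are locally Lipschitz. The scheme is \emph{well posed} if at least one of the following holds:
\begin{enumerate}[(W1)]
\item $\mH\mD$ and $R$ are $C^2$, $\mE$ is continuous, and $\nabla^2J_u(\mE(u))$ is invertible for all $u\in K$;
\item for each $u\in K$, all stationary points of $J_u$ decode to the same field.
\end{enumerate}
It is an \emph{auto-decoder} if $\mH$ is the identity, $R=0$ and $\mD$ is smooth.
\end{Def}

For non-smooth decoders, such as ReLU networks, stationarity is meant in the sense of Clarke. Condition (W1) permits other local minima, and (W2) permits redundant parameters.

\begin{Def}[optimal errors]
Fix $\Lambda\ge4$ and allow at most $n$ latent variables. Let $e_n^{\rm lin}$, $e_n^{\rm wp}$ and $e_n^{\rm AE}$ be the infima of $\err(P)$ over the $\Lambda$-stable analysis maps that come, respectively, from an affine encoder and any decoder, from a well-posed auto-decoder, and from any continuous pair. Let $e_n^{\rm st}$ be the infimum over all auto-decoders of
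\[
\sup\{\|u-\mD(z)\|:\ u\in K,\ \nabla J_u(z)=0\}.
\]
\end{Def}

\begin{Rem}
The uncertainty estimate in \cite[Section 4.4.2]{LAINR} treats $\mE$ as differentiable and $\mD'$ as injective. These assumptions imply (W1), since differentiating $\nabla J_u(\mE(u))=0$ gives $\nabla^2J_u\,\mE'=\mD'^*$, which is onto. Stability then means that the linearized analysis amplifies the trace of any error covariance by at most $\Lambda^2$. We also note that the particular decoder of \cite[Section 4.2]{LAINR} is affine in $z$, because each of its layers is affine in the pair formed by $z$ and the previous layer. Its error is therefore at least the Kolmogorov width.
\end{Rem}

\section{Sharp rates}\label{sec:rates}
\subsection{Flat fibers}
The lower bounds rest on one property of \eqref{eq:cost}: its $n$ stationarity equations are affine in the data.

\begin{Lem}\label{lem:affine}
Let $z$ be a stationary point of $J_u$. There is a linear map $L:\Span K\to\mR^n$ such that $z$ is stationary for $J_{u'}$ whenever $u'\in K$ and $L(u'-u)=0$.
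\end{Lem}
\begin{proof}
In the $C^1$ case, $\nabla J_{u'}(z)=\nabla J_u(z)-L(u'-u)$ with $L=(\mH\mD)'(z)^*\mH$. Appendix \ref{app:clarke} treats the general case.
\end{proof}

\begin{Def}[flat fibers]
A map $P:K\to L^2$ is \emph{$n$-flat} if for each $u\in K$ there is a linear map $L_u:\Span K\to\mR^n$ such that $P(u')=P(u)$ whenever $u'\in K$ and $L_u(u'-u)=0$.
\end{Def}

\begin{Lem}\label{lem:flat}
On a convex set, the analysis map of a well-posed variational scheme is $n$-flat.
\end{Lem}
\begin{proof}
Take $L_u$ from Lemma \ref{lem:affine} at $z=\mE(u)$. Under (W2) the claim is immediate. Under (W1), let $L_u(u'-u)=0$ and $u_t=u+t(u'-u)$, so that $z$ is stationary for every $J_{u_t}$. The set $\{t\in[0,1]:\mE(u_t)=z\}$ is closed and contains $0$. If $t_0$ belongs to it, the implicit function theorem shows that $J_{u_t}$ has only one stationary point near $z$ for $t$ near $t_0$. Both $z$ and $\mE(u_t)$ are such points. The set is thus also open, and $\mE(u')=z$.
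\end{proof}

The map $L_u$ may vary arbitrarily with $u$. To handle this, we assemble a field from randomly placed bumps. A stable flat map barely responds to the last bump, and by symmetry every bump can be regarded as the last.

\begin{Lem}[random bumps]\label{lem:random}
Let $N\ge8\Lambda^2n$, $1\le k\le N/2$ and $\tau>0$. Let $P$ be $n$-flat and $\Lambda$-stable on a set that contains $\tau(a+w)$ for all $a\in\{0,\pm1\}^N$ with at most $k$ non-zero entries and all $w\in\mR^N$ with $|w|\le1$. Then $\err(P)\ge\tau\sqrt k/2$.
\end{Lem}
\begin{proof}
Draw distinct indices $i_1,\dots,i_k$ uniformly, and independent uniform signs $\epsilon_1,\dots,\epsilon_k$. Put
\[
X=\tau\sum_{l=1}^k\epsilon_l\phi_{i_l},\qquad X^-=X-\tau\epsilon_k\phi_{i_k}.
\]
Let $\Pi$ be the orthogonal projection of $\mR^N$ with kernel $\mR^N\cap\ker L_{X^-}$. It has rank at most $n$ and depends only on $X^-$. The point $X-\tau\epsilon_k\Pi\phi_{i_k}$ lies in the given set and differs from $X^-$ by an element of this kernel. Flatness and stability therefore give
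\[
\|P(X)-P(X^-)\|\le\Lambda\tau\|\Pi\phi_{i_k}\|.
\]
Given $X^-$, the index $i_k$ is uniform on at least $N/2$ values. Since $\sum_i\|\Pi\phi_i\|^2\le n$, we get $\mathbb E\|P(X)-P(X^-)\|\le\Lambda\tau\sqrt{2n/N}\le\tau/2$. The pairs $(i_l,\epsilon_l)$ are exchangeable and $\epsilon_k$ is independent of $(X^-,i_k)$, so
\[
\mathbb E\ip{P(X)}X=k\tau\,\mathbb E\big[\epsilon_k\ip{P(X)}{\phi_{i_k}}\big]=k\tau\,\mathbb E\big[\epsilon_k\ip{P(X)-P(X^-)}{\phi_{i_k}}\big]\le\frac{k\tau^2}2 .
\]
As $\|X\|=\tau\sqrt k$, this yields $\err(P)\,\tau\sqrt k\ge\mathbb E\ip{X-P(X)}X\ge k\tau^2/2$.
\end{proof}

\begin{Prop}[lower bounds]\label{prop:lower}
Let $P:K\to L^2$ be $\Lambda$-stable.
\begin{enumerate}[(i)]
\item If $P$ is $n$-flat, then $\err(P)\gtrsim(\Lambda^2n)^{\gamma-\sigma}$.
\item If $P(u)$ depends only on $Lu$ for one linear map $L$ into $\mR^n$, then $\err(P)\gtrsim(\Lambda^2n)^{\theta-\sigma}$.
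\end{enumerate}
Moreover, for every variational scheme, some $J_u$ with $u\in K$ has a stationary point $z$ with $\|u-\mD(z)\|\gtrsim n^{-\sigma}$.
\end{Prop}
\begin{proof}
(i) Take $N=\lceil8\Lambda^2n\rceil$, $k=\lfloor N^{p\theta}\rfloor\le\sqrt N$ and $\tau=c_0N^{-\sigma}/2$. Then $|a+w|_p\le2N^\theta$, so Lemma \ref{lem:random} applies by \eqref{eq:bumps}.

(ii) Take $N=\lceil4\Lambda^2n\rceil$ and $r=c_0N^{\theta-\sigma}/2$. Let $\Pi$ be the orthogonal projection of $\mR^N$ with kernel $\mR^N\cap\ker L$, and choose $i$ with $\|\Pi\phi_i\|\le1/(2\Lambda)$. For $0\le t<t+\delta\le r$ and $\delta\le rN^{-\theta}$, the point $(t+\delta)\phi_i-\delta\Pi\phi_i$ lies in $K$ and has the same image as $t\phi_i$. Hence $\|P((t+\delta)\phi_i)-P(t\phi_i)\|\le\delta/2$. Summing gives $\|P(r\phi_i)-P(0)\|\le r/2$, so $\err(P)\ge r/4$.

For the last claim, apply Lemma \ref{lem:affine} at $z=\mE(0)$ and take $N=n+1$. There is $v\in\mR^N\cap\ker L$ with $|v|=c_0N^{-\sigma}$. Then $\pm v\in K$, the point $z$ is stationary for both, and one of them is at distance at least $|v|$ from $\mD(z)$.
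\end{proof}

\subsection{Guided threshold blocks}
We first construct decoders with values in $\mR^N$. Each output coordinate is switched on only when a linear form in $z$ exceeds a threshold. Thresholds alone would create plateaus of bad stationary points, so we add a weak linear term that pulls $z$ towards the coordinates present in the data.

Fix a smooth odd function $g$ such that $g'=0$ on $[0,1]$, $g'=1$ on $[2,\infty)$, and $g'$ is non-decreasing on $[0,\infty)$. For $t\ge0$ we have $t-2\le g(t)\le(t-1)_+$ and $0\le g(t)\le tg'(t)$.

\begin{Def}[blocks]
Let $A\in\mR^{m\times N}$, $\tau>0$ and $0<\eta\le1/4$ with $\eta\|A\|^2\le1$. For $z\in\mR^m$ and $x\in\mR^N$, write $t=A^\trans z$ and set
\[
B(z)=\tau\big(\eta t_i+h(t_i)\big)_{i\le N},\qquad V(z)=\tau^2\Big(\frac\eta2|z|^2+\sum_i\Psi(t_i)\Big),
\]
\[
F_x(z)=\tfrac12|x|^2-\ip x{B(z)}+V(z).
\]
The smooth functions $h$ and $\Psi$ are of one of two types, where $k\ge1$ is an integer:
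\begin{align*}
\text{type I:}\quad&h=(1-2\eta)g,&&\Psi(t)=\int_0^th'(r)(r+\sgn r)\,\mathrm dr;\\
\text{type II:}\quad&h=2k\,g/g(2),&&\Psi=(\tfrac12+\eta)h^2+|h| .
\end{align*}
The \emph{linear block} is $B(z)=z$, $V(z)=|z|^2/2$ on $\mR^N$.
\end{Def}

Replacing $x$ by $x/\tau$, we take $\tau=1$ in the proofs of this subsection. The stationary points of $F_x$ are then the solutions of
\begin{equation}\label{eq:stat}
z=A(x-\lambda),\qquad\lambda_i=\eta^{-1}\big(\Psi'(t_i)-x_ih'(t_i)\big).
\end{equation}
Observe that $\lambda_i=0$ if $|t_i|\le1$.

\begin{Lem}\label{lem:basic}
Every block satisfies $V\ge|B|^2/2$, so that $F_x\ge|x-B|^2/2$. With constants $c,C>0$ depending on the block,
\begin{equation}\label{eq:growth}
\|B'(z)\|\le C,\qquad|\nabla V(z)|\le C(1+|z|),\qquad\ip{\nabla V(z)}z\ge c|z|^2 .
\end{equation}
In particular $F_x$ is coercive.
\end{Lem}
\begin{proof}
The bounds \eqref{eq:growth} hold because $h'$ is bounded, while $\Psi'$ grows linearly and $t\Psi'(t)\ge0$. Since $\eta^2|A^\trans z|^2\le\eta|z|^2$, it remains to check that $\eta th+h^2/2\le\Psi$ for scalar $t\ge0$. For type I, the derivative of the left side is at most $h'(2\eta t+h)\le th'\le\Psi'$. For type II, use $t\le2+h$.
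\end{proof}

\begin{Lem}\label{lem:unique}
A smooth coercive function on $\mR^m$ whose Hessian is positive definite at every stationary point has exactly one stationary point.
\end{Lem}
\begin{proof}
Each trajectory of the gradient flow is bounded and accumulates at a stationary point. That point is asymptotically stable, so the trajectory converges to it. The basins of attraction are therefore disjoint open sets that cover the connected space $\mR^m$.
\end{proof}

\begin{Prop}[type I blocks]\label{prop:I}
Suppose that the columns of $A$ are unit vectors whose mutual inner products are at most $\mu$ in modulus, and that $30\mu|x|_1\le\tau$. Then $F_x$ has exactly one stationary point. At this point $\nabla^2F_x$ is positive definite, $\nabla^2F_x\succeq B'^\trans B'$, and
\begin{equation}\label{eq:I}
F_x\le\eta|x|^2+10\sum_i\min(x_i^2,\tau|x_i|)\le\eta|x|^2+10\tau^{2-p}|x|_p^p .
\end{equation}
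\end{Prop}
\begin{proof}
Let $z$ be any stationary point. Put
\[
r_i=t_i+\sgn t_i-x_i,\qquad\omega_i=h'(t_i)/\eta\ge0,\qquad\zeta=(A^\trans A-I)(x-\lambda).
\]
By \eqref{eq:stat}, $\lambda_i=\omega_ir_i$ and $t=x-\lambda+\zeta$. Consequently
\begin{equation}\label{eq:key}
(1+\omega_i)r_i=\sgn t_i+\zeta_i,\qquad|\lambda_i|\le1+|\zeta|_\infty .
\end{equation}

We first show that $|\zeta|_\infty<1$. Let $y=A^\trans Ax$, so that $|y-x|_\infty\le\mu|x|_1<1/4$. Let $T=\{i:|x_i|>1/4\}$, which has at most $4|x|_1$ elements. If $i\notin T$ and $\lambda_i\ne0$, then $|t_i|>1$, $|y_i|\le1/2$, and $\lambda_i$ has the sign of $t_i$. Thus $\lambda_i(y_i-t_i)\le-|\lambda_i|/2$ for $i\notin T$. For $i\in T$, the inequality $\lambda_ir_i\ge0$ gives $\lambda_i(y_i-t_i)\le\frac54|\lambda_i|$. Since $\ip\lambda{y-t}=|A\lambda|^2\ge0$, we obtain
\[
|\lambda|_1\le\tfrac72\sum_{i\in T}|\lambda_i|\le14|x|_1(1+|\zeta|_\infty).
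\]
Hence $|\zeta|_\infty\le\mu(|x|_1+|\lambda|_1)\le(15+14|\zeta|_\infty)/30$, that is, $|\zeta|_\infty\le15/16$.

By \eqref{eq:key}, $r_i$ now has the sign of $t_i$ whenever $t_i\neq0$, so $h''(t_i)r_i\ge0$. It follows that
\[
\nabla^2F_x(z)=\eta I+A\diag\big(h''(t_i)r_i+h'(t_i)\big)A^\trans\succeq\eta I+A\diag\big(h'(t_i)\big)A^\trans .
\]
The last matrix is positive definite. It dominates $B'^\trans B'=A\diag\big((\eta+h'(t_i))^2\big)A^\trans$, because $(\eta+h')^2\le\eta^2+h'$ and $\eta\|A\|^2\le1$. By Lemma \ref{lem:unique}, the stationary point is unique and is the minimizer.

It therefore suffices to prove \eqref{eq:I} at the point $Ax$, where
\[
F_x(Ax)\le\sum_i\big(\tfrac12x_i^2-x_ih(y_i)+\Psi(y_i)\big).
\]
If $|x_i|\le1/2$, the summand is $x_i^2/2$. Otherwise we may assume $x_i>1/2$ by symmetry. Then $g_i=g(y_i)$ satisfies $0\le x_i-g_i\le\min(x_i,9/4)$. From $r+1\le g(r)+3$ we get $\Psi(y_i)\le(1-2\eta)(g_i^2/2+3g_i)$. The summand is thus at most $\eta x_i^2+(x_i-g_i)^2/2+3g_i\le\eta x_i^2+5x_i$, which proves \eqref{eq:I}.
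\end{proof}

The second type has a steep activation. We no longer ask for uniqueness, and this permits a much lower threshold.

\begin{Prop}[type II blocks]\label{prop:II}
For $1\le k\le N$ and $b>0$, there is a type II block with $m\lesssim k\log(eN/k)$ such that $F_x\le150\,b^2/k$ at every stationary point of $F_x$, for all $|x|_1\le b$.
\end{Prop}
\begin{proof}
There is a matrix $A$ with the stated number of rows such that
\begin{equation}\label{eq:nsp}
|v|\le2|Av|+\frac{|v|_1}{8\sqrt k}\qquad\text{for all }v\in\mR^N .
\end{equation}
Indeed, let $k'=1024k$. If $k'\ge N$, take $A=I$. Otherwise take $A$ with $|w|/2\le|Aw|\le3|w|/2$ for all $k'$-sparse $w$ \cite[Theorem 9.2]{FR}. Split $v$ into pieces $v^0,v^1,\dots$ of $k'$ entries in order of decreasing modulus. Then $\sum_{l\ge1}|v^l|\le|v|_1/\sqrt{k'}$ and $|v^0|\le2|Av|+3\sum_{l\ge1}|v^l|$, which gives \eqref{eq:nsp}.

Choose $\tau=b/k$, so that $|x|_1\le k$ after rescaling. Let $z$ be a stationary point and write
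\[
h_i=h(t_i),\qquad r_i=(1+2\eta)h_i+\sgn t_i-x_i,\qquad v=x-\lambda .
\]
By \eqref{eq:stat}, $\eta\lambda_i=h'(t_i)r_i$ and $z=Av$, so $|z|^2=\sum_iv_it_i$. Let $T=\{i:|x_i|>1,\ |t_i|<2\}$, which has at most $k$ elements. We claim that
\begin{equation}\label{eq:sign}
v_it_i\le2|x_i|-|\lambda_i|\le3|x_i|-|v_i|\qquad(i\notin T).
\end{equation}
If $|t_i|\ge2$, then $|h_i|\ge2k$ and $h'(t_i)\ge1$. Hence $\lambda_i\sgn t_i\ge k\ge|x_i|$, and $v_it_i\le2(|x_i|-|\lambda_i|)$. If $|t_i|<2$ and $|x_i|\le1$, then $r_it_i\ge0$, so $\lambda_it_i\ge|\lambda_i|$. This proves \eqref{eq:sign}. On $T$ we have $v_it_i\le2|v_i|$. Summing and using \eqref{eq:nsp},
\[
|z|^2+|v|_1\le3k+3\sqrt k\,|v|\le3k+6\sqrt k\,|z|+\tfrac38|v|_1 .
\]
Therefore $|z|\le7\sqrt k$, $|v|_1\le20k$ and $|v|\le17\sqrt k$.

In particular $z$, $t$, $\lambda$ and $h_i$ are bounded in terms of $A$ and $k$ alone, and the $O(\eta)$ terms below are uniform in $x$ and $z$. Since $|h(t_i)|\le|t_i|h'(t_i)$, we have $|h_ir_i|\le\eta|t_i\lambda_i|=O(\eta)$. Thus
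\[
F_x(z)=\sum_i\big(\tfrac12x_i^2-(\tfrac12+\eta)h_i^2+h_ir_i\big)+O(\eta)\le\tfrac12\sum_i(x_i^2-h_i^2)+O(\eta).
\]
If $(1+2\eta)|h_i|+1\ge|x_i|$, then $x_i^2-h_i^2\le2|x_i|+O(\eta)$. Otherwise $r_ix_i<0$, so $\lambda_ix_i\le0$ and $x_i^2\le v_i^2$. We conclude that $F_x(z)\le|x|_1+|v|^2/2+O(\eta)$, which is at most $150k$ if $\eta$ is small enough.
\end{proof}

\subsection{Decoders on the sphere}
Given one block $(B_j,V_j)$ with values in $\mR^{N_j}$ for each level $j\le j_*$, define for $z=(z_j)_{j\le j_*}$
\begin{equation}\label{eq:decoder}
\mD(z)=\sum_{j\le j_*}W_j^*B_j(z_j),\qquad R(z)=\sum_{j\le j_*}V_j(z_j)-\tfrac12\|\mD(z)\|^2 .
\end{equation}
Thus $\mD(z)$ is a spherical polynomial whose coefficients are produced by a network with one hidden layer. The synthesis operator of a Parseval frame has norm one, so $R\ge0$ by Lemma \ref{lem:basic}. With $\mH$ the identity, the objective separates:
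\begin{equation}\label{eq:split}
J_u(z)=\sum_{j\le j_*}F^{(j)}_{W_ju}(z_j)+\tfrac12\sum_{j>j_*}|W_ju|^2 .
\end{equation}

\begin{Prop}\label{prop:assembly}
Let $n$ be large, and let $\varepsilon=n^{-\sigma}$ or $\varepsilon=n^{\gamma-\sigma}$. There is a scheme \eqref{eq:decoder} with $O(n)$ latent variables such that $J_u\lesssim\varepsilon^2$ at every stationary point, for all $u\in K$. In the second case, every stationary point also satisfies
\begin{equation}\label{eq:hess}
\nabla^2J_u\succ0,\qquad\nabla^2J_u\succeq\mD'^*\mD' .
\end{equation}
\end{Prop}
\begin{proof}
Let $j_*$ be the least integer with $2^{j_*d(\theta-\sigma)}\le\varepsilon$. The last sum in \eqref{eq:split} is then $O(\varepsilon^2)$, and $2^{j_*d}$ is bounded by a fixed power of $n$. Put $\nu_j=2^{jd}/n$. On the levels with $\nu_j\le1$ use linear blocks, which need $O(n)$ variables and contribute zero at a stationary point. All sums below run over the remaining levels $j\le j_*$. For these set
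\[
k_j=\lceil n\nu_j^{-\kappa}\rceil,\qquad b_j=C(n\nu_j)^{1/2-\sigma}\ge\sup_{u\in K}|W_ju|_1,
\]
where $\kappa\in(0,2\sigma-1)$ is fixed and so small that $k_j\ge\sqrt n$.

If $\varepsilon=n^{-\sigma}$, use Proposition \ref{prop:II} with $k_j$ and $b_j$. The number of variables is of order at most $n\sum_j\nu_j^{-\kappa}(1+\log\nu_j)\lesssim n$, and
\[
\sum_jb_j^2/k_j\lesssim n^{-2\sigma}\sum_j\nu_j^{1-2\sigma+\kappa}\lesssim n^{-2\sigma}.
\]

If $\varepsilon=n^{\gamma-\sigma}$, use type I blocks with the matrices of \cite{DeVore07}. For a prime $q>\ell$, the normalized indicator vectors of the graphs of polynomials of degree at most $\ell$ over $\mathbb F_q$ are $q^{\ell+1}$ unit vectors in $\mR^{q^2}$ with inner products in $[0,\ell/q]$. Take $q\asymp\sqrt{k_j}$. Since $k_j\ge\sqrt n$, a fixed $\ell$ provides $N_j$ columns on every level. We get $O(k_j)$ rows, hence $O(n)$ variables in total, and
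\[
\mu_jb_j\lesssim k_j^{-1/2}b_j\lesssim n^{-\sigma}\nu_j^{(1-2\sigma+\kappa)/2}\le n^{-\sigma}.
\]
Proposition \ref{prop:I} therefore applies on all these levels with $\tau=C'n^{-\sigma}$, and it gives \eqref{eq:hess}. Choosing $\eta\le\varepsilon^2$, the blocks contribute at most a constant times
\[
\varepsilon^2+n^{-\sigma(2-p)}\sum_j(n\nu_j)^{p(\theta-\sigma)}\lesssim n^{p\theta-2\sigma}=\varepsilon^2.\qedhere
\]
\end{proof}

The background term can be stored in one spherical harmonic of high degree, which turns these schemes into plain least-squares fits.

\begin{Lem}[removal of the background term]\label{lem:absorb}
Let $K\subseteq L^2$ be any compact convex set and $\varepsilon>0$. Suppose that a scheme \eqref{eq:decoder} has $J_u\le\varepsilon^2/2$ at every stationary point, for all $u\in K$. Then there is an auto-decoder with the same latent dimension and coercive losses, all of whose stationary points have error at most $3\varepsilon$. If \eqref{eq:hess} holds at all stationary points, this auto-decoder is $2$-stable and satisfies both (W1) and (W2).
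\end{Lem}
\begin{proof}
Let $\rho=(2R+4\varepsilon^2)^{1/2}$ and $\mD_l=\mD+\rho Y_l$, where $Y_l$ is a normalized spherical harmonic of degree $l>2^{j_*}$. Since $Y_l$ is orthogonal to the range of $\mD$,
\[
J^l_u:=\tfrac12\|u-\mD_l\|^2=J_u+2\varepsilon^2-\ip u{Y_l}\rho,\qquad\mD_l'^*\mD_l'=\mD'^*\mD'+\nabla\rho\nabla\rho^\trans .
\]
By compactness, $\ip u{Y_l}\to0$ uniformly on $K$. By \eqref{eq:growth}, $\nabla\rho=\nabla R/\rho$ grows at most linearly. Hence, for large $l$, we have $\ip{\nabla J_u^l(z)}z\ge c|z|^2$ outside a ball independent of $u$ and $l$. The losses are thus coercive, and their stationary points lie in that ball.

Take any sequence $u_l\in K$ and stationary points $z_l$ of $J^l_{u_l}$. Every limit point $(u,z)$ satisfies $\nabla J_u(z)=0$, and the corresponding limit of $\|u_l-\mD_l(z_l)\|^2$ is $2J_u(z)+4\varepsilon^2\le5\varepsilon^2$. This proves the error bound for large $l$.

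Now assume \eqref{eq:hess}. At such a limit point, $\nabla R=\mD'^*(u-\mD(z))$ and $\|u-\mD(z)\|\le\varepsilon\le\rho/2$. Hence $\nabla\rho\nabla\rho^\trans\preceq\frac14\mD'^*\mD'$, and the limit of $\mD_l'^*\mD_l'$ is at most $\frac54\nabla^2J_u(z)$. For large $l$, all stationary points therefore satisfy $\nabla^2J^l_u\succ0$ and $\mD_l'^*\mD_l'\preceq2\nabla^2J^l_u$. The stationary point is unique by Lemma \ref{lem:unique} and smooth in $u$ by the implicit function theorem. The analysis map has derivative $\mD_l'(\nabla^2J_u^l)^{-1}\mD_l'^*$, whose norm is at most $2$. Integration along segments in $K$ gives $2$-stability.
\end{proof}

\subsection{The optimal errors}
\begin{Thm}[sharp rates]\label{thm:main}
Let $1\le p<2$, $s>d/2$ and $\Lambda\ge4$. With constants independent of $n$,
\[
e_n^{\rm lin}\asymp n^{-\frac sd+\frac1p-\frac12},\qquad e_n^{\rm wp}\asymp n^{-\frac sd+\frac{2-p}4},\qquad e_n^{\rm st}\asymp e_n^{\rm AE}\asymp n^{-\frac sd}.
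\]
The orders of $e_n^{\rm wp}$ and $e_n^{\rm st}$ do not change if auto-decoders are replaced by arbitrary variational schemes.
\end{Thm}
\begin{proof}
Lemma \ref{lem:flat} and Proposition \ref{prop:lower} give the lower bounds for $e^{\rm lin}_n$, $e^{\rm wp}_n$ and $e^{\rm st}_n$, the last two for all variational schemes. Orthogonal projection onto polynomials of degree at most $2^j\asymp n^{1/d}$ gives the upper bound for $e^{\rm lin}_n$ by \eqref{eq:coef}. Proposition \ref{prop:assembly} and Lemma \ref{lem:absorb}, applied with a small multiple of $n$, give those for $e^{\rm wp}_n$ and $e^{\rm st}_n$.

The order of $e^{\rm AE}_n$ is known. Its lower bound follows as in \cite{DHM} from the Borsuk--Ulam theorem and \eqref{eq:bumps} with $N=n+1$. By \cite[Theorem 4.1]{CDPW}, a compact subset of a Hilbert space covered by $2^n$ balls of radius $\varepsilon$ has a $2$-Lipschitz encoder and decoder with $26n$ latent variables and error $O(\varepsilon)$. For $K$ one may take $\varepsilon\lesssim n^{-\sigma}$ \cite{ET}.
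\end{proof}

\begin{Rem}
For $W^2_1(\mathbb S^2)$ the three rates are $n^{-1/2}$, $n^{-3/4}$ and $n^{-1}$. Since the constructed losses are coercive, the gradient flow accumulates only at stationary points, and so it reaches the stated accuracy from any initial guess. Proposition \ref{prop:lower} also shows that a well-posed scheme can have error $O(n^{-s/d})$ only if $\Lambda$ grows at least like a power of $n$.
\end{Rem}

\section{Applications}\label{sec:applications}
\subsection{Latent Kalman cycles}
Consider a filter that repeatedly observes a steady field $u\in K$ through linear operators $\mH_k$. In the stochastic and square-root ensemble Kalman filters on $\mR^n$, the field enters the $k$-th update only through the gain matrix applied to $\mH_ku$. After fixing the initial ensemble and all random draws, the filter has the form
\begin{equation}\label{eq:filter}
Z_{k+1}=\Phi_k\big(Z_k,L_k(Z_k)u\big),
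\end{equation}
where $Z_k$ is the whole ensemble and $L_k(Z_k)$ is linear with values in $\mR^n$. We allow arbitrary maps $\Phi_k$, and hence any surrogate dynamics, inflation and ensemble size. The analyzed field is a function of $Z_k$.

\begin{Corl}
If the analyzed field after $T$ cycles is a $\Lambda$-stable function of $u$, its worst-case error is at least of order $(\Lambda^2Tn)^{\gamma-\sigma}$. For $T=1$ it is at least of order $(\Lambda^2n)^{\theta-\sigma}$. If \eqref{eq:filter} is autonomous and has for each $u\in K$ a unique equilibrium, whose analyzed field is $\Lambda$-stable, then the error at equilibrium is at least of order $(\Lambda^2n)^{\gamma-\sigma}$.
\end{Corl}
\begin{proof}
If $L_k(Z_k)(u'-u)=0$ for $k<T$ along the run for $u$, then by induction $u'$ produces the same run. The analysis is thus $Tn$-flat, and for $T=1$ it depends only on $L_0(Z_0)u$. An equilibrium $Z$ for $u$ is also one for $u'$ if $L(Z)(u'-u)=0$. Now apply Proposition \ref{prop:lower}.
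\end{proof}

\subsection{Fields with fronts}
A natural class of fields with jumps along curves is the compact convex set
\[
\mF=\{u\in L^2(\mathbb S^2):\ \|u\|_{L^\infty}\le1,\ |u|_{BV}\le1\}.
\]

\begin{Thm}[fronts]\label{thm:fronts}
On $\mF$, for $n\ge2$,
\[
e_n^{\rm lin}\asymp e_n^{\rm wp}\asymp n^{-1/4},\qquad e_n^{\rm st}+e_n^{\rm AE}\lesssim n^{-1/2}\log^{3/2}n .
\]
The lower bound for $e_n^{\rm wp}$ holds for all well-posed $\Lambda$-stable variational schemes. Without any stability assumption, every well-posed variational scheme in which $\mH$ is the identity has error at least $cn^{-1/3}$.
\end{Thm}
\begin{proof}
\emph{Upper bounds.} The embedding $BV\subseteq B^1_{1,\infty}$ and the needlet characterization of Besov spaces \cite{NPW2} give $|W_ju|_1\lesssim1$. Also $|W_ju|_\infty\lesssim2^{-j}$, so $|W_ju|^2\lesssim2^{-j}$. Projection onto polynomials of degree $\asymp\sqrt n$ thus has error $O(n^{-1/4})$.

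Now take $2^{j_*}\asymp n$ and $k\asymp n/\log^2n$. On each level use Proposition \ref{prop:II} with $b\asymp1$, or the linear block if $N_j<k$. This needs $O(n)$ variables, and $J_u\lesssim j_*/k+1/n$ at all stationary points. Lemma \ref{lem:absorb} gives the bound for $e_n^{\rm st}$. By Maurey's lemma, the unit ball of $\ell^1$ in $\mR^N$ has a Euclidean $k^{-1/2}$-net of at most $(2N+1)^k$ points. Applying this on each level covers $\mF$ by $2^{O(n)}$ balls of radius $O(n^{-1/2}\log^{3/2}n)$, and \cite[Theorem 4.1]{CDPW} bounds $e_n^{\rm AE}$.

\emph{Stable schemes.} On $\mathbb S^2$ the bumps have $\|\phi_i\|_{L^\infty}\lesssim\sqrt N$ and $|\phi_i|_{BV}\lesssim1$. With $\tau=cN^{-1/2}$, therefore,
\begin{equation}\label{eq:box}
\{x\in\mR^N:\ |x|_\infty\le2\tau,\ |x|_1\le2\tau\sqrt N\}\subseteq\mF .
\end{equation}
Lemma \ref{lem:random} with $N=\lceil8\Lambda^2n\rceil$ and $k=\lfloor\sqrt N\rfloor$ gives $\err(P)\gtrsim N^{-1/4}$ for every $\Lambda$-stable $n$-flat map.

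\emph{Schemes without stability.} Let $\varepsilon=\err(P)$ and $G(u)=\min J_u$. Evaluating $J_{u'}$ at $\mE(u)$ gives
\begin{equation}\label{eq:value}
G(u')\le G(u)+\ip{u-P(u)}{u'-u}+\tfrac12\|u'-u\|^2 .
\end{equation}
Subdividing segments shows that $G$ is $\varepsilon$-Lipschitz on $\mF$. Exchanging $u$ and $u'$ shows that \eqref{eq:value} is an equality if $P(u')=P(u)$.

Let $\ell=\lceil n^{1/3}\rceil\ge2$, $N=4n\ell$ and $k=\lfloor\sqrt N/\ell\rfloor\le2n$. Split the indices into $4n$ groups of size $\ell$. Starting from $x=0$, we fill $k$ groups in turn with entries $\pm\tau$. At the current $x$, let $\Pi$ be the orthogonal projection of $\mR^N$ with kernel $\mR^N\cap\ker L_x$. One of the at least $2n$ unused groups has $\sum_i\|\Pi\phi_i\|^2\le1$. Averaging over signs, we find a vector $a$ with entries $\pm\tau$ on that group and $|\Pi a|\le\tau$.

The points $x\pm(a-\Pi a)$ lie in $\mF$ by \eqref{eq:box} and have the same image under $P$ as $x$. The mean of $G$ over these two points is thus $G(x)+|a-\Pi a|^2/2\ge G(x)+\ell\tau^2/4$. For one choice of sign,
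\[
G(x\pm a)\ge G(x)+\ell\tau^2/4-\varepsilon\tau ,
\]
and we move to that point. If $\varepsilon\le\ell\tau/8$, then after $k$ steps $k\ell\tau^2/8\le G(x)-G(0)\le\varepsilon\tau\sqrt{k\ell}$. In all cases $\varepsilon\ge\tau\min(\ell,\sqrt{k\ell})/8\gtrsim n^{-1/3}$.
\end{proof}

\subsection{Mesh-free sampling}
Let $s>d/p$, so that the fields in $K$ are continuous. We call a finite set $S\subseteq\mathbb S^d$ with weights $w_\xi\ge0$ a \emph{rule of degree $M$} if it integrates all polynomials of degree at most $M$ exactly, and we write $\|y\|_S^2=\sum_{\xi\in S}w_\xi y(\xi)^2$. Every finite set with fill distance at most $c/M$ carries such weights \cite{MNW}, so $O(M^d)$ scattered points are enough.

\begin{Thm}[one decoder for all sampling sets]
Let $s>d/p$, let $n$ be large, and let $\varepsilon=n^{-\sigma}$ or $\varepsilon=n^{\gamma-\sigma}$. There are smooth $\mD$ and $R\ge0$ with $O(n)$ latent variables, and a degree $M$ with $M^d\asymp\varepsilon^{-1/(\sigma-\theta)}$, with the following property. For every rule $S$ of degree $M$, every $u\in K$ and $y=u|_S$, each stationary point of
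\[
\tfrac12\|y-\mD(z)\|_S^2+R(z)
\]
satisfies $\|u-\mD(z)\|\lesssim\varepsilon$. If $\varepsilon=n^{\gamma-\sigma}$, this holds for all data with $\|y-u\|_S\le n^{-\sigma}$. The stationary point is then unique and non-degenerate, and $y\mapsto\mD(z)$ is $1$-Lipschitz from $\|\cdot\|_S$ to $L^2$ on the set of such data.
\end{Thm}
\begin{proof}
Use the construction of Proposition \ref{prop:assembly} and put $M=2^{j_*+1}$. Let $W_j^Sy=(\ip y{\psi_{j,i}}_S)_i$. The norms $\|\cdot\|_S$ and $\|\cdot\|$ agree on polynomials of degree at most $2^{j_*}$. Hence the objective equals $\sum_{j\le j_*}F^{(j)}_{W^S_jy}(z_j)$ up to a constant, and by duality $\sum_{j\le j_*}|W^S_jy|^2\le\|y\|_S^2$.

Write $u=\sum_lu_l$ with $u_l=W_l^*W_lu$, so that $\deg u_l\le2^l$ and $\|u_l\|_{L^p}\lesssim2^{-ls}$. By \cite[Theorem 2.1]{Dai}, a rule of degree $M$ satisfies $\|Q\|_{L^p(S)}\lesssim(M'/M)^{d/p}\|Q\|_{L^p}$ for all polynomials $Q$ of degree at most $M'$, where $M'\ge M$. As $s>d/p$, the tail $f=\sum_{l>j_*}u_l$ has norm $O(2^{-j_*s})$ in both $L^p(S)$ and $L^p$. Interpolating between $p=1$ and $p=2$, the maps $W_j^S$ and $W_j$ send these spaces to $\ell^p$ with norm $O(2^{jd\theta})$. By exactness,
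\[
|W_j^Su-W_ju|_p=|W_j^Sf-W_jf|_p\lesssim2^{jd\theta-j_*s}\qquad(j\le j_*).
\]
Thus $W_j^Su$ satisfies \eqref{eq:coef} with a larger constant independent of $S$, and $\sum_{j\le j_*}|W_j^Su-W_ju|^2\lesssim\varepsilon^2$. The block estimates in Proposition \ref{prop:assembly} used only \eqref{eq:coef}. If the blocks are built for the larger constant, then $\sum_j|W_j^Su-B_j(z_j)|^2\lesssim\varepsilon^2$ at each stationary point, and the error bound follows.

For noisy data and $\nu_j>1$ we have $|W_j^Sy|_1\lesssim(n\nu_j)^{1/2}n^{-\sigma}$. Proposition \ref{prop:I} then applies with $\tau_j=Cn^{-\sigma}\nu_j^{(1+\kappa)/2}$. We use the first bound in \eqref{eq:I} together with
\[
\min\big((a+e)^2,\tau|a+e|\big)\le4\min(a^2,\tau|a|)+4e^2 .
\]
The blocks contribute at most a constant times
\[
\varepsilon^2+\sum_j\tau_j^{2-p}(n\nu_j)^{p(\theta-\sigma)}\lesssim\varepsilon^2\Big(1+\sum_j\nu_j^{p((2+\kappa)\theta-\sigma)}\Big).
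\]
Since $\sigma>1/p\ge2\theta$, this is $O(\varepsilon^2)$ for small $\kappa$. Uniqueness and non-degeneracy come from Proposition \ref{prop:I}. On each block, the derivative $B'(\nabla^2F_x)^{-1}B'^\trans$ of the fitted coefficients has norm at most one. The set of data is convex, so the Lipschitz bound follows.
\end{proof}

\begin{Rem}
The number of points is optimal for any method. Given $N-1$ points, one of $N$ disjoint bumps vanishes at all of them, so \eqref{eq:bumps} forces an error of at least $c_0N^{\theta-\sigma}$.
\end{Rem}

\section{Conclusion and future work}\label{sec:conclusion}
We have determined how much of the advantage of non-linear widths remains when the latent state is obtained by fitting. On Sobolev and Besov balls, local minimization can retain all of it. A well-posed stable fit retains exactly the fraction $1-p/2$ of the gain in the exponent, and a single stable Kalman step retains none. A stable scheme that reaches the full rate must have curved fibers, as an explicit non-linear encoder of the observations may.

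The results have limits. They concern worst-case errors and stability on classes in which small features can appear anywhere, and they do not prevent an auto-decoder from representing a smooth low-dimensional solution manifold exactly. Our decoders are designed rather than trained, and we give no bound on the time the gradient flow needs. It remains open to find the sharp rate of well-posed auto-decoders when $\Lambda$ is unrestricted. For fronts it lies between $n^{-1/3}$ and $n^{-1/4}$. It would also be valuable to know whether $e_n^{\rm st}$ follows the Gelfand widths for every convex symmetric class.

\appendix
\section{Non-smooth decoders}\label{app:clarke}
We prove Lemma \ref{lem:affine} when $\mH\mD$ and $R$ are only locally Lipschitz. Both are differentiable outside a null set $\Omega\subseteq\mR^n$. By \cite[Theorem 2.5.1]{Clarke}, the Clarke subdifferential $\partial J_u(z)$ is the convex hull of the limits of $\nabla J_u(z_k)$ along sequences $z_k\to z$ that avoid $\Omega$. If $0\in\partial J_u(z)$, there are therefore finitely many such sequences $(z_k^l)_k$ and convex weights $c_l$ with
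\[
\sum_lc_l\lim_k\nabla J_u(z^l_k)=0 .
\]
After passing to subsequences, the uniformly bounded operators $(\mH\mD)'(z_k^l)$ converge weakly to operators $Q_l$. Put $L=\sum_lc_lQ_l^*\mH$. For $u'\in K$,
\[
\lim_k\nabla J_{u'}(z_k^l)=\lim_k\nabla J_u(z^l_k)-Q_l^*\mH(u'-u).
\]
Hence $-L(u'-u)\in\partial J_{u'}(z)$, and $z$ is stationary for $J_{u'}$ whenever $L(u'-u)=0$.

\end{document}
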